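Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Optimal convergence rates of switching subgradient methods for convex problems with smooth inequality constraints and without a sharp minimum

**Abstract.** We study B. T. Polyak's switching scheme, in which each step follows the antigradient of the objective or of one violated constraint. The constraints are finitely many smooth convex functions, and the objective is a maximum of finitely many such functions. We assume Slater's condition, a bounded solution set, and a condition on the Lagrange multipliers that holds, for example, when the multiplier is unique.

A prescribed periodic sequence of step sizes then gives a feasible point with error $O(\varepsilon)$ in $O(\varepsilon^{-3/2})$ iterations, instead of the classical $O(\varepsilon^{-2})$. Under growth of order $p>2$ the same steps need $O(\varepsilon^{-(3/2-2/p)})$ iterations. For $p=2$, a variant with two sufficiently large parameters needs $O(\varepsilon^{-1/2})$. The constants depend on the problem.

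For every $p\ge2$ we construct a planar problem on which no switching rule and no nonnegative step sizes give iterates with a better order. On the same problem the Polyak step, with the exact optimal value, can be slower by a factor of order $\varepsilon^{-1/2}$.

**Keywords:** switching subgradient method, Polyak step, inequality constraints, sharp minimum, growth condition, lower bound.

## 1. Introduction

Switching between productive and nonproductive steps, introduced by Polyak [1], is one of the simplest ways to handle inequality constraints. A productive step moves along the antigradient of the objective, and a nonproductive step along that of a violated constraint. The scheme needs no dual variables and solves no subproblems. It reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations on convex problems and in $O(\varepsilon^{-1})$ iterations on strongly convex ones [4]. Under growth of order $p$, the standard estimate for subgradient methods is $\varepsilon^{-(2-2/p)}$, in some cases with logarithmic factors [5–7].

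Puchinin, Korolkov, Stonyakin, Alkousa and Vyguzov [3] combined switching with the Polyak step [2] and proved linear convergence under a sharp minimum. They also suggested using such steps on general constrained problems. Sharpness, however, is restrictive. It fails at an isolated regular solution of a smooth problem with fewer active constraints than variables. It is therefore natural to ask how fast the scheme can be without sharpness, and whether the Polyak step remains the right choice.

Upadhyay, Moon and Hashemi [8] argued that ordinary switching may gain nothing from smoothness, and proposed modified iterations. We show that a change of step sizes alone saves a factor of order $\varepsilon^{-1/2}$, and that no larger saving is possible. Under the convexity, smoothness and multiplier assumptions of Section 2, the orders are as follows.

| Growth | Standard estimate | This paper | Lower bound for arbitrary steps |
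|---|---|---|---|
| none assumed | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ | the exponent $3/2$ cannot be lowered |
| order $p>2$ | $\varepsilon^{-(2-2/p)}$ | $\varepsilon^{-(3/2-2/p)}$ | $\varepsilon^{-(3/2-2/p)}$ |
| quadratic | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

With no constraints, the results apply to the ordinary subgradient method for a maximum of smooth convex functions. The constants depend on the problem. This is unavoidable, since the classical lower bounds use maxima of more and more smooth pieces [9]. Methods that combine several gradients in one step can be much faster [10–12], and our lower bound does not apply to them.

Acceleration by step sizes alone is known for smooth unconstrained minimization [13]. The closest analogue of our rates is the theory of incremental gradient methods for smooth finite sums [14, 15], where the same exponents $3/2$ and $1/2$ appear. From [15] we take the idea of measuring the discretization error by Bregman divergences. In that theory the weights of the summands are given. Here they are unknown Lagrange multipliers, and the error of an iterate is of first order in the step size. We also use the $\mathcal{VU}$-decomposition [16] and the classical effect of decaying steps near a sharp minimum [17]. Periodic schedules are familiar in machine learning [18].

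The paper has four main sections and a conclusion.

Section 2 states the problem and shows that it has an approximate form of sharp minimum.

Section 3 gives the step-size rule and proves the upper bounds.

Section 4 proves the lower bound for arbitrary switching rules and step sizes.

Section 5 shows that Polyak-type steps do not attain the optimal order.

## 2. Problem statement and basic theoretical facts

Consider the problem
$$
f(x):=\max_{i\in I_f}f_i(x)\to\min,\qquad g_i(x)\le0\quad(i\in I_g),\qquad x\in\mathbb R^n. \tag{1}
$$
The index sets are finite and disjoint, and $I_g$ may be empty. The norm is Euclidean. We assume throughout that:

- all $f_i$ and $g_i$ are convex and have locally Lipschitz gradients;
- there is a point $\bar x$ with $g_i(\bar x)<0$ for all $i\in I_g$;
- the solution set $X_*$ is nonempty and bounded.

Let $f^*$ be the optimal value and $\Delta(x)=f(x)-f^*$. Put $\varphi_i=f_i-f^*$ for $i\in I_f$ and $\varphi_i=g_i$ for $i\in I_g$. The function $\max_i\varphi_i$ is nonnegative and vanishes exactly on $X_*$.

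For a probability vector $\pi$ on $I_f\cup I_g$, write $\ell_\pi=\sum_i\pi_i\varphi_i$. The set of normalized Lagrange multipliers is
$$
\Pi=\{\pi:\ \ell_\pi(x)\ge0\text{ for all }x\}.
$$

**Definition 1.** Problem (1) has *comparable multipliers* if for every bounded set there is $\gamma_0>0$ such that $\ell_\pi\ge\gamma_0\ell_{\pi'}$ on this set for all $\pi,\pi'\in\Pi$.

**Definition 2.** Problem (1) has *growth of order $p$* if, for some $\sigma>0$, we have $\Delta(x)\ge\sigma\operatorname{dist}(x,X_*)^p$ for all feasible $x$ near $X_*$.

For the analysis, translate the space so that $0\in X_*$, and put $a_i=\nabla\varphi_i(0)$. Then $\pi\in\Pi$ exactly when $\sum_i\pi_ia_i=0$ and $\pi_i\varphi_i(0)=0$ for all $i$. Since $0$ minimizes $\max_i\varphi_i$, the set $\Pi$ is nonempty.

Let $E$ be the union of the supports of the vectors in $\Pi$. By convexity, some $\bar\pi\in\Pi$ has support $E$. Let $P$ be the orthogonal projector onto $\mathcal V=\operatorname{span}\{a_i:i\in E\}$, and set
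$$
B_i(x)=\varphi_i(x)-\langle a_i,x\rangle\ge0\quad(i\in E),\qquad B=\sum_{i\in E}B_i .
$$
For $\pi\in\Pi$ we have $\ell_\pi=\sum_{i\in E}\pi_iB_i$.

**Lemma 1.**

(a) There is $\kappa>0$ such that $\|Px\|\le\kappa\Delta(x)$ for every feasible $x$. In particular, $Px_*=0$ and $B(x_*)=0$ for $x_*\in X_*$.

(b) There is a point $w$ with $Pw=0$, $\|w\|\le1$ and $\varphi_i(w)<0$ for all $i\notin E$.

*Proof.* (a) Let $u\in\mathcal V$ be nonzero. The numbers $\langle a_i,u\rangle$, $i\in E$, are not all zero, and their combination with the positive weights $\bar\pi_i$ vanishes. So their maximum is positive. By compactness, $\|u\|\le\kappa\max_{i\in E}\langle a_i,u\rangle$ on $\mathcal V$. For feasible $x$ it remains to use $\langle a_i,Px\rangle\le\varphi_i(x)\le\Delta(x)$. At a solution, $Px_*=0$ gives $B_i(x_*)=\varphi_i(x_*)\le0$.

(b) Let $I_0=\{i\notin E:\varphi_i(0)=0\}$. It suffices to find $d\in\mathcal V^\perp$ with $\langle a_i,d\rangle<0$ for all $i\in I_0$, and to take a small positive multiple of $d$.

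If there is no such $d$, Gordan's theorem gives a convex combination of the $a_i$, $i\in I_0$, that lies in $\mathcal V$. Its negative is a linear combination of the $a_i$, $i\in E$. Adding a multiple of $\sum_i\bar\pi_ia_i=0$ makes all coefficients nonnegative. After normalization we obtain an element of $\Pi$ whose support meets $I_0$, a contradiction. ∎

Fix $s\in(0,1]$ such that $g_i(\bar x)\le-s$ for $i\in I_g$ and $\varphi_i(w)\le-s$ for $i\notin E$. The inequality $\ell_\pi(\bar x)\ge0$ gives
$$
\sum_{i\in I_f}\pi_i\ge\pi_0:=\frac{s}{s+\Delta(\bar x)}\qquad(\pi\in\Pi). \tag{2}
$$

**Example 1.** The multipliers are comparable in each of the following cases.

1. The multiplier is unique. This holds if $f$ has one piece and the active constraints have linearly independent gradients at a solution. Strict complementarity is not needed.
2. All $f_i$ are strongly convex. By (2), on bounded sets all $\ell_\pi(x)$ lie between two fixed positive multiples of $\|x\|^2$.
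3. The constraints are affine, and the $f_i$ differ by affine functions, as in $\ell_1$-regularized problems. All $\ell_\pi$ are then multiples of one function, with factors in $[\pi_0,1]$.

A *switching step of size* $t>0$ is $x^+=x-t\nabla\varphi_i(x)$, where $i$ is chosen as follows. If $x$ is infeasible, $i$ is any violated constraint. Otherwise the step is productive, and $i\in I_f$ is any index with $f_i(x)=f(x)$. In both cases $\varphi_i(x)\ge0$.

Since $X_*$ is bounded, so is the set $X_1$ of feasible points with $f(x)\le f(\bar x)+1$. Let $G$ be a closed ball centred at $\bar x$ that contains the starting point $x_0$ and the unit neighbourhood of $X_1$. Write $G_r$ for the closed $r$-neighbourhood of $G$. Let $M\ge1$ bound all gradients on $G_1$, and let $L\ge2M$ be their Lipschitz constant on $G_2$.

For $x,x'\in G_1$ and $i\in E$,
$$
\|\nabla B_i(x)\|^2\le2LB_i(x),\qquad B_i(x')\le2B_i(x)+L\|x'-x\|^2. \tag{3}
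$$
The first inequality follows from $B_i(x-\nabla B_i(x)/L)\ge0$ and the descent lemma. The second follows from the first and the descent lemma.

**Lemma 2.** A switching step from $x\in G$ satisfies, for every $z$,
$$
\|x^+-z\|^2\le\|x-z\|^2-2t\bigl(\varphi_i(x)-\varphi_i(z)\bigr)+t^2M^2. \tag{4}
$$
If $t\le s/M^2$, then $x^+\in G$.

*Proof.* Inequality (4) is the usual consequence of convexity [2]. If $x\in X_1$, the step moves by at most $1$. Otherwise $\varphi_i(x)-\varphi_i(\bar x)\ge s$, and by (4) the distance to $\bar x$ does not increase. ∎

In the rest of this section and in Section 3, $C$ denotes constants that depend only on the problem and $x_0$. "Small $h$" means that $h$ is below a threshold of the same kind.

The next lemma shows that the minimum behaves like a sharp one until the error falls to the level $B(x)$. This resembles the $\varepsilon$-sharp minimum assumed in [3], but here it holds automatically.

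**Lemma 3.** There is $c_1\in(0,1/4]$ with the following property. Let $x\in G$ be feasible, $\Delta(x)\le\Lambda\le c_1$ and $B(x)\le c_1\Lambda$. Then some point $z$ satisfies
$$
\|z-x\|\le C\Lambda,\qquad \Delta(z)\le\Lambda/4,\qquad g_i(z)\le-c_1\Lambda\quad(i\in I_g).
$$

*Proof.* Put $y=x-Px$, so that $\|y-x\|\le\kappa\Lambda$. Let $c=1/(8M\|\bar x\|+8)$ and
$$
\theta_1=c\Lambda,\qquad \theta_2=\frac{2+M\kappa+\Delta(\bar x)}{s}\Lambda,\qquad z=(1-\theta_1-\theta_2)y+\theta_1\bar x+\theta_2w .
$$
For small $c_1$ this is a convex combination of points of $G_1$, and $\|z-x\|\le C\Lambda$. For $i\notin E$, convexity gives
$$
\varphi_i(z)\le(1+M\kappa)\Lambda+\theta_1\Delta(\bar x)-\theta_2s\le-\Lambda .
$$
For $i\in E$ we have $\varphi_i(z)=\theta_1\langle a_i,\bar x\rangle+B_i(z)$, because $Py=Pw=0$. The first term is at most $\Lambda/8$. For a constraint it is at most $-cs\Lambda$, since $\langle a_i,\bar x\rangle\le g_i(\bar x)$. By (3), the second term is at most $2c_1\Lambda+C\Lambda^2$. Choose $c_1\le cs/2$ so small that this does not exceed $cs\Lambda/2$. ∎

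## 3. A switching subgradient method with periodically decaying steps for problems with comparable multipliers

The classical analysis reaches accuracy $\varepsilon$ with steps of size about $\varepsilon$. In the following method the steps repeatedly decay from about $\sqrt\varepsilon$ to about $\varepsilon$, where $\varepsilon\approx K^{-4}$.

> **Algorithm 1.** Switching scheme with periodically decaying steps.
>
> **Input:** $x_0$, an integer $K\ge1$, the number of iterations $N$.
>
> For $k=0,1,\dots,N-1$:
>
> 1. Set $j=K-(k\bmod K)$ and $t_j=j^2/K^4$.
> 2. If $x_k$ is feasible, choose $i$ with $f_i(x_k)=f(x_k)$ and set $x_{k+1}=x_k-t_j\nabla f_i(x_k)$ (productive step).
> 3. Otherwise choose any $i$ with $g_i(x_k)>0$ and set $x_{k+1}=x_k-t_j\nabla g_i(x_k)$ (nonproductive step).
>
> **Output:** the feasible iterate with the smallest value of $f$.

**Theorem 1.** Let problem (1) satisfy the assumptions of Section 2 and have comparable multipliers. There are constants $C_*$ and $K_*$, depending only on the problem and $x_0$, such that the following holds for all $K\ge K_*$ and $\delta\in[K^{-4},1]$. If an iterate of Algorithm 1 is at distance $d$ from $X_*$, then within
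$$
C_*K^2\left(1+\frac{d^2}{\delta}\right)
$$
further iterations the method reaches a feasible point with $\Delta\le C_*\delta$.

Write $h=K^{-2}$ for the largest step, so that $t_j=j^2h^2$. A *cycle* consists of the steps $j=K,\dots,1$. Its total size $\tau=\sum_jt_j$ satisfies $\sqrt h/3\le\tau\le\sqrt h$. For small $h$, all iterates lie in $G$ by Lemma 2.

The term $t^2M^2$ in (4) limits the usual argument to accuracy of order $h$. We remove it by measuring the distance to a small disc parallel to $\mathcal V$, which absorbs the oscillation of the iterates.

**Lemma 4.** For small $h$ and any $x_*\in X_*$ there is a compact convex set $Z$, contained in the ball of radius $Ch$ about $x_*$, with the following property. Put $\Psi=\operatorname{dist}(\cdot,Z)^2$. Every switching step of size $t\le h$ from $x\in G$ is of one of two types.

- *Regular:* $i\in E$, $\|Px\|\le Ch$, $B_i(x)\le Ch$, and $\Psi(x^+)\le\Psi(x)-tB_i(x)+Cth^2$.
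- *Irregular:* $\Psi(x^+)\le\Psi(x)-th$.

*Proof.* 1) *Construction.* Put $D=M^2+2$, $\theta_1=Dh/s$ and $\theta_2=A'h$, and let
$$
z=(1-\theta_1-\theta_2)x_*+\theta_1\bar x+\theta_2w,\qquad Z=z+\{u\in\mathcal V:\|u\|\le Ah\}.
$$
The constants $A\ge2M$ and $A'$ are chosen below, in this order. Set $\xi=P(x-z)$ and $\eta=x-z-\xi$. Then
$$
\Psi(x)=\|\eta\|^2+(\|\xi\|-Ah)_+^2. \tag{5}
$$

Let the step use $i\in E$. Since $Pz=\theta_1P\bar x$,
$$
\langle a_i,\xi\rangle+B_i(x)=\varphi_i(x)-\theta_1\langle a_i,\bar x\rangle .
$$
For a nonproductive step the right side is at least $\theta_1s=Dh$. For a productive step, Lemma 1 bounds it below by $(\|\xi\|-\theta_1\|\bar x\|)/\kappa-\theta_1M\|\bar x\|$. We can therefore fix $A$ so that
$$
\langle a_i,\xi\rangle+B_i(x)\ge Dh\qquad\text{whenever } i\in E\text{ and }\|\xi\|\ge Ah/2. \tag{6}
$$
Next fix $A'$ so large that, for all $i\notin E$ and $z'\in Z$,
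$$
\varphi_i(z')\le\theta_1\Delta(\bar x)-\theta_2s+MAh\le-Dh. \tag{7}
$$
The set $Z$ lies within $Ch$ of $x_*$. By (3), $B_i\le Ch^2$ on $Z$ for $i\in E$.

Call the step regular if $i\in E$, $\|\xi\|<2Ah$ and $B_i(x)<Dh/2$. These conditions imply the stated bounds on $\|Px\|$ and $B_i(x)$.

2) *Irregular steps.* Let $z'$ be the projection of $x$ onto $Z$. If $i\notin E$, then $\varphi_i(x)-\varphi_i(z')\ge Dh$ by (7).

Let $i\in E$. We have $x-z'=\eta+\rho\xi$, where $\rho=(1-Ah/\|\xi\|)_+$, and $\rho=0$ if $\xi=0$. Using (6) when $\rho>0$, we obtain
$$
\varphi_i(x)-\varphi_i(z')=\rho\langle a_i,\xi\rangle+B_i(x)-B_i(z')\ge\rho Dh+(1-\rho)B_i(x)-Ch^2 .
$$
Since the step is irregular, either $\rho\ge1/2$ or $B_i(x)\ge Dh/2$.

Thus every irregular step has $\varphi_i(x)-\varphi_i(z')\ge Dh/2-Ch^2$. For small $h$, inequality (4) gives
$$
\Psi(x^+)\le\|x^+-z'\|^2\le\Psi(x)-th\,(D-M^2-2Ch)\le\Psi(x)-th .
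$$

3) *Regular steps.* We first show that the second term of (5) does not increase. If $\|\xi\|<Ah/2$, it stays zero, because $tM\le Ah/2$. Otherwise (6) and (3) give, for small $h$,
$$
\langle\nabla\varphi_i(x),\xi\rangle=\langle a_i,\xi\rangle+\langle\nabla B_i(x),\xi\rangle\ge\frac{Dh}2-2Ah\sqrt{LDh}\ge\frac{M^2h}{2}.
$$
Hence $\|\xi-tP\nabla\varphi_i(x)\|\le\|\xi\|$.

Since $a_i\in\mathcal V$, the new value of $\eta$ is $\eta^+=\eta-t(\mathrm{Id}-P)\nabla B_i(x)$. Convexity and (3) give
$$
\|\eta^+\|^2\le\|\eta\|^2-2t\bigl(B_i(x)-B_i(x-\eta)\bigr)+2Lt^2B_i(x).
$$
The point $x-\eta=z+\xi$ is within $Ch$ of $x_*$, so $B_i(x-\eta)\le Ch^2$. For $2Lh\le1$ the claim follows. ∎

**Lemma 5.** There is a constant $c_0\in(0,1]$ with the following property. Let $h$ be small and $h^2\le\delta\le c_0h$. If $\Psi$ decreases by at most $\tau\delta$ over a cycle, then the cycle contains a feasible iterate with $\Delta\le C\delta$.

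*Proof.* Let $x^{(j)}$ be the point from which the step $t_j$ is taken, and let $i_j$ be the index used. Let $x^{(0)}$ be the last point of the cycle. Denote by $R$ the set of regular $j$, and by $\tau'$ the total size of the irregular steps. Summing the inequalities of Lemma 4 gives
$$
h\tau'+\sum_{j\in R}t_jB_{i_j}(x^{(j)})\le C\tau\delta. \tag{8}
$$
The constants below do not depend on $c_0$.

1) *The cycle has small diameter.* By (3), (8), the Cauchy–Schwarz inequality and $\sqrt\delta\le\delta/h$,
$$
e:=M\tau'+\sum_{j\in R}t_j\|\nabla B_{i_j}(x^{(j)})\|\le C\frac{\tau\delta}{h}+C\tau\sqrt\delta\le C\frac{\tau\delta}h .
$$
The component of the iterates in $\mathcal V^\perp$ moves by at most $e$ in total.

For small $c_0$ we have $\tau'<\tau$, so a regular step exists. Both endpoints of a regular step satisfy $\|Px\|\le Ch$. Every other iterate is joined to such an endpoint by irregular steps only. Hence $\|Px^{(j)}\|\le Ch+e$ for all $j$. Since $\tau\le\sqrt h$ and $h^2\le\delta\le h$, the diameter $\omega$ of the set of iterates of the cycle satisfies
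$$
\omega\le C\left(h+\frac{\tau\delta}{h}\right)\le C\sqrt\delta. \tag{9}
$$

2) *The frequencies of the indices approximate a multiplier.* For $i\in E$ put
$$
\nu_i=\frac1\tau\sum_{j\in R:\ i_j=i}t_j .
$$
Then $0\le1-\sum_i\nu_i=\tau'/\tau\le Cc_0$. Summing the updates over the cycle gives
$$
\Bigl\|\sum_{i\in E}\nu_ia_i\Bigr\|\le\frac{\omega+e}{\tau}\le C(\sqrt h+c_0).
$$

Definition 1 with $\pi'=\bar\pi$ gives $\gamma>0$ such that $\ell_\pi\ge\gamma B$ on $G$ for all $\pi\in\Pi$. The set $\Pi$ consists of the probability vectors on $E$ with $\sum_i\pi_ia_i=0$. By compactness, for small $c_0$ and $h$ some $\pi\in\Pi$ satisfies
$$
\|\nu-\pi\|_1\le\tfrac12\min\{\gamma,\pi_0\}. \tag{10}
$$
For any iterate $x$ of the cycle, (3) and (8)–(10) now give
$$
\frac\gamma2B(x)\le\sum_{i\in E}\nu_iB_i(x)\le\frac2\tau\sum_{j\in R}t_jB_{i_j}(x^{(j)})+L\omega^2\le C\delta. \tag{11}
$$

3) *The error follows the decaying steps.* By (2) and (10), the regular productive steps have total size at least $\pi_0\tau/2$. Let $J$ be the largest index among them. Then $J^3/K^4\ge\pi_0/(6K)$, so $h\le Ct_J$. Regularity gives
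$$
\Delta(x^{(J)})=\langle a_{i_J},Px^{(J)}\rangle+B_{i_J}(x^{(J)})\le Ch\le\Gamma t_J
$$
for a constant $\Gamma$, which we take to be at least $M^2/c_1$.

Let $j\ge1$ be the smallest index for which $x^{(j)}$ is feasible and $\Delta(x^{(j)})\le\Gamma t_j$. Put $\Lambda=\Gamma t_j$. For small $h$ we have $\Lambda\le c_1$. It remains to show that $\Lambda\le C\delta$. If $B(x^{(j)})>c_1\Lambda$, this follows from (11).

Otherwise take $z$ from Lemma 3, applied to $x^{(j)}$ and $\Lambda$. Then $\|x^{(j-1)}-z\|\le C\Lambda$. Consider an integer $l$ with $j/\sqrt2\le l<j$. By the choice of $j$, the point $x^{(l)}$ is infeasible or has $\Delta(x^{(l)})>\Gamma t_l\ge\Lambda/2$. In both cases
$$
\varphi_{i_l}(x^{(l)})-\varphi_{i_l}(z)\ge c_1\Lambda\ge t_lM^2 .
$$
By (4), each of these consecutive steps reduces the squared distance to $z$ by at least $c_1\Lambda t_l\ge c_1\Lambda^2/(2\Gamma)$. Their number is therefore bounded by a constant. Hence $j\le C$, and $\Lambda=\Gamma j^2h^2\le C\delta$. ∎

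*Proof of Theorem 1.* Let $x_*$ be the solution nearest to the given iterate.

1) Let $\delta\le c_0h$. At the start of the next cycle, Lemma 4 gives $\Psi\le C(d^2+h^2)$. By Lemma 5, each cycle either contains the required point or reduces $\Psi$ by more than $\tau\delta$. The number of iterations is therefore at most
$$
K\left(2+\frac{C(d^2+h^2)}{\tau\delta}\right)\le CK^2\left(1+\frac{d^2}\delta\right).
$$

2) Let $\delta>c_0h$. Put $\theta=\min\{1,M^2\delta/(c_0s)\}$ and $z=x_*+\theta(\bar x-x_*)$. Then $\delta\le\theta\le C\delta$, and $\theta s\ge hM^2$ for small $h$. Moreover, $g_i(z)\le-\theta s$ and $\Delta(z)\le\theta\Delta(\bar x)$.

Until a feasible point with $\Delta\le\theta(\Delta(\bar x)+s)$ appears, every step has $\varphi_i(x)-\varphi_i(z)\ge\theta s$. By (4), any $K$ consecutive such steps reduce $\|x-z\|^2$ by at least $\tau\theta s$. The initial value is at most $(d+C\theta)^2$, which gives the same bound. ∎

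**Corollary 1.** Under the assumptions of Theorem 1, let $\varepsilon$ be sufficiently small and $K=\lceil\varepsilon^{-1/4}\rceil$. Algorithm 1 finds a feasible point with $\Delta\le C\varepsilon$ in

- $O(\varepsilon^{-3/2})$ iterations in general;
- $O(\varepsilon^{-(3/2-2/p)})$ iterations under growth of order $p>2$;
- $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ iterations under growth of order $2$.

*Proof.* The first bound is Theorem 1 with $\delta=K^{-4}$.

By compactness, a growth condition extends to all feasible points of $G$ with a smaller $\sigma$. Apply Theorem 1 successively with $\delta_r=\max\{2^{-r},K^{-4}\}$, $r=0,1,\dots$, until $\delta_r=K^{-4}$. Stage $r$ starts from a point with $d^2\le C\delta_r^{2/p}$, so it takes at most $CK^2\delta_r^{2/p-1}$ iterations. Summing over the stages gives the other two bounds. ∎

For quadratic growth, the logarithm is removed by increasing the period.

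**Corollary 2.** Under the assumptions of Theorem 1, suppose that the problem has growth of order $2$. In phase $r=0,1,\dots$, run $SK_r$ cycles of Algorithm 1 with $K=K_r=2^rK_0$, continuing from the last iterate of the previous phase. If $K_0\ge K_*$ and the integer $S$ is sufficiently large, depending on the problem, $x_0$ and $K_0$, then
$$
\operatorname{dist}(x_N,X_*)=O(N^{-1}),\qquad \min\{\Delta(x_k):k\le N,\ x_k\text{ feasible}\}=O(N^{-2}).
$$

*Proof.* Consider one phase, with $h=K^{-2}$. By Lemma 4, if steps of total size at most $T$ lead from $x$ to $x'$, then
$$
\operatorname{dist}(x',X_*)\le\operatorname{dist}(x,X_*)+Ch(1+\sqrt T). \tag{12}
$$

Call an iterate successful if it is feasible and $\Delta\le C_*h^2$. By quadratic growth, a successful iterate and its successor are within $Ch$ of $X_*$. Theorem 1 then shows that successful iterates recur at intervals of at most $CK^2$ steps, and these steps have total size at most $C$. By (12), a phase that contains a successful iterate ends within $C'h$ of $X_*$, where $C'$ does not depend on $S$.

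In the next phase $h$ is divided by $4$. By Theorem 1, that phase also contains a successful iterate if $S\ge C_*(1+16C'^2)$. Phase $0$ contains one if $S\ge C_*(1+K_0^4\operatorname{dist}(x_0,X_*)^2)$. So every phase contains one.

By (12) with $T=S$, all iterates of phase $r$ are within $O(K_r^{-2})$ of $X_*$. Phases $0,\dots,r$ together have at most $\frac43SK_r^2$ iterations, which gives both estimates. ∎

**Remark 1.** The steps in Corollary 1 depend only on $\varepsilon$. They do not use $f^*$, $p$, $\sigma$, $L$ or the Slater point. As suggested in [3] for many constraints, the search may stop at the first violated constraint.

## 4. A lower bound for switching subgradient methods with arbitrary step sizes

We now consider one objective $f$ and one constraint $g$, and allow much more freedom than Algorithm 1 uses.

**Definition 3.** A sequence $x_0,x_1,\dots$ is a *switching sequence* if each $x_{k+1}$ equals $x_j-t\nabla f(x_j)$ or $x_j-t\nabla g(x_j)$ for some $j\le k$ and $t\ge0$.

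These choices may use complete knowledge of the problem. The definition includes all switching thresholds, normalized steps, arbitrarily long steps and restarts from earlier iterates. It does not include averaging of iterates.

**Example 2.** Fix $p\ge2$, and put $r=2-2/p$ and $\beta=8^{-p-1}$. For $x=(u,y)\in\mathbb R^2$ define
$$
W=\operatorname{conv}\{(t,-t^r):0\le t\le1\},\qquad \psi(x)=\max_{v\in W}\Bigl\{\langle v,x\rangle-\tfrac12\|v\|^2\Bigr\},
$$
$$
b(y)=\int_0^{|y|}\min\{t,1\}^{p-1}\,dt .
$$
Consider the problem of minimizing $f$ subject to $g\le0$, where
$$
g(u,y)=u+\psi(u,y)+\beta b(y),\qquad f(u,y)=g(-u,y). \tag{13}
$$

The function $\psi$ is convex and nonnegative, and $v=\nabla\psi(x)$ is the projection of $x$ onto $W$. Since $r\ge1$,
$$
0\le v_1\le1,\qquad -1\le v_2\le-v_1^r,\qquad\text{and}\quad\psi(u,y)\le v_1u\ \text{ for }y\ge0. \tag{14}
$$
The functions $f$ and $g$ are convex and Lipschitz, with Lipschitz gradients. Since $g$ increases in $u$,
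$$
F(x):=\max\{f(x),g(x)\}=g(|u|,y)\ge|u|+\beta b(y). \tag{15}
$$

We have $f+g\ge0$ and $f(0)=g(0)=0$. Hence $f^*=0$, and $f=F$ on the feasible set. By (15), $X_*=\{0\}$ and the problem has growth of order $p$. Also $g(-1,0)=-1$ and $\nabla g(0)=(1,0)$. So Slater's condition holds, the multiplier is unique, and the results of Section 3 apply.

We now find a function that no single step can reduce by much. The idea is related to conserved quantities of gradient flows that are broken by discretization, as studied for neural networks in [19]. Put
$$
\chi(u)=\beta\int_0^{|u|}\min\{t,1\}^r\,dt,\qquad \Phi(u,y)=y+\chi(u).
$$
The function $\Phi$ is even in $u$, so it suffices to study a step along $-\nabla g$ from $(u,y)$. Set
$$
A=2^p,\qquad \zeta=\min\{y_+^{p/2},y_+\}.
$$
Then $\beta\,b'(y)_+=\chi'(\zeta)$, because $pr/2=p-1$.

The step moves to the left. Per unit of horizontal travel, the second coordinate changes by
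$$
m=\frac{-v_2-\beta b'(y)}{1+v_1}\ge-\frac{v_2}2-\chi'(\zeta).
$$
At the point of the ray with first coordinate $u'\le u$, the rate of change of $\Phi$ is therefore $m-\chi'(u')$. There are two cases.

*Case 1: $u>A\zeta$.* We claim that
$$
-v_2\ge\frac{\min\{u,1\}^r}{64}. \tag{16}
$$
By convexity $v_2$ is nondecreasing in $y$, so it suffices to treat $y\ge0$. Let $t=\min\{u,1\}/4$. If $y\le1$, then $y\le u^{2/p}/4$. If $y>1$, then $y\le u/4$. In both cases $t^{r-1}y\le u/4$. Testing the maximum that defines $\psi$ at $(t,-t^r)$ and using (14), we obtain
$$
v_1u\ge\psi(u,y)\ge tu-t^ry-t^2\ge\frac{tu}{2}.
$$
So $v_1\ge\min\{u,1\}/8$, and (16) follows from (14).

Since $\zeta\le u$ and $\beta\le1/256$, we conclude that $m\ge\chi'(u)$. Hence $\Phi$ does not decrease anywhere along the ray.

*Case 2: $u\le A\zeta$.* The rate of change of $\Phi$ is at least $-\chi'(\zeta)-\chi'(u')$. It is nonnegative for $u'\le-\zeta$, and at least $-2\chi'(A\zeta)$ on $[-\zeta,A\zeta]$. Put $q=3p/2-2\ge1$. Whatever the step size, $\Phi$ decreases by at most
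$$
2(A+1)\zeta\,\chi'(A\zeta)\le4A^3\beta\,\zeta\min\{\zeta,1\}^r=\tfrac12\min\{y_+^{q+1},y_+\}.
$$

Since $y\le\Phi$, in both cases a step from a point with $\Phi>0$ leads to a point with
$$
\Phi^+\ge\Phi\left(1-\tfrac12\min\{\Phi,1\}^q\right).
$$
Let $U=\min\{\Phi,1\}$. Then $U^+\ge U(1-U^q/2)$. By convexity, $(1-t/2)^{-q}\le1+2^qt$ on $[0,1]$, and so
$$
(U^+)^{-q}\le U^{-q}+2^q .
$$
If $x_0=(0,y_0)$ with $0<y_0\le1$, induction gives $U(x_k)^{-q}\le y_0^{-q}+2^qk$ for every switching sequence.

Finally, $\chi(u)\le|u|$, so $y\ge U/2$ or $|u|\ge U/2$. By (15), $F\ge\frac\beta p(U/2)^p$. Since $p/q=2p/(3p-4)$, we have proved the following.

**Theorem 2.** Let $p\ge2$ and $x_0=(0,y_0)$ with $0<y_0\le1$. There is $c=c(p,y_0)>0$ such that every switching sequence for problem (13) satisfies
$$
\max\{f(x_k)-f^*,\,g(x_k)\}\ge c\,(k+1)^{-2p/(3p-4)}\qquad\text{for all }k\ge0 .
$$
Thus an $\varepsilon$-optimal and $\varepsilon$-feasible iterate requires $\Omega(\varepsilon^{-(3/2-2/p)})$ steps as $\varepsilon\to0$.

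**Corollary 3.** Among switching sequences, the orders in Corollary 1 for $p>2$ and in Corollary 2 for the error are optimal. Without a growth condition, the exponent $3/2$ cannot be replaced by any smaller number.

*Proof.* The first statement is Theorem 2. For the second, take $p$ sufficiently large. ∎

**Remark 2.** For $p=2$, problem (13) has one constraint, a unique positive multiplier and quadratic growth, yet no switching sequence from $x_0$ converges linearly. So quadratic growth cannot replace sharpness in the linear convergence theorems of [3], whatever the step sizes.

## 5. Steps of B. T. Polyak type for problems without a sharp minimum

Consider the method that selects the larger of $f-f^*$ and $g$ at $x_k$, call it $\varphi$, and sets
$$
x_{k+1}=x_k-c_k\frac{\varphi(x_k)}{\|\nabla\varphi(x_k)\|^2}\nabla\varphi(x_k),\qquad c_k\in[\lambda,2-\lambda], \tag{17}
$$
where $\lambda\in(0,1]$ is fixed. For problem (13) we have $1\le\|\nabla\varphi\|^2\le6$. So (17) includes Algorithm 2 of [3] with the exact optimal value, whose productive steps have $c_k=\|\nabla f(x_k)\|/M_f$ for a Lipschitz constant $M_f$ of $f$.

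**Theorem 3.** Let $p\ge2$, and let $y_0>0$ be sufficiently small in terms of $p$ and $\lambda$. For problem (13), method (17) started at $(0,y_0)$ satisfies
$$
\max\{f(x_k)-f^*,\,g(x_k)\}\ge c\,(k+1)^{-p/(2p-2)}\qquad\text{for all }k\ge0,
$$
where $c=c(p,\lambda,y_0)>0$. Thus it requires $\Omega(\varepsilon^{-(2-2/p)})$ iterations.

*Proof.* Since $c_k\in(0,2)$, the distance to the solution does not increase [2], so $y_k\le y_0\le1$. Put $H=24/\lambda$. We prove by induction that $y_k>0$ and $|u_k|\le Hy_k^p$.

By symmetry, assume that $u=u_k\ge0$ and that $g$ is selected. Write $y=y_k$. By (14) and (15),
$$
u\le g(x_k)\le(1+v_1)u+y^p .
$$
The leftward displacement of the step therefore lies between $\lambda u/6$ and $(2-\lambda)u+2y^p$. Hence
$$
|u_{k+1}|\le\left(1-\frac\lambda6\right)u+2y^p\le(H-2)y^p .
$$
The step size is at most $2g(x_k)\le(4H+2)y^p$, and $\partial g/\partial y\le y^{p-1}$. So
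$$
y_{k+1}\ge y\bigl(1-(4H+2)y^{2p-2}\bigr). \tag{18}
$$
For small $y_0$ this gives $y_{k+1}>0$ and $y_{k+1}^p\ge(1-2/H)y^p$, which completes the induction.

By (18), the quantity $y_k^{-(2p-2)}$ increases by at most a constant per step. It remains to use $F(x_k)\ge\beta y_k^p/p$. ∎

## 6. Conclusion

We have determined the best convergence exponents of switching subgradient methods for convex problems with finitely many smooth pieces, a Slater point, a bounded solution set and comparable multipliers. Under growth of order $p\ge2$, the optimal number of iterations has order $\varepsilon^{-(3/2-2/p)}$, with a constant that depends on the problem. Without a growth condition the optimal exponent is $3/2$.

These rates are attained by Polyak's original switching rule with prescribed step sizes. The method returns exactly feasible points and does not use the optimal value. The Polyak step, which converges linearly under a sharp minimum, can lose a factor of order $\varepsilon^{-1/2}$ without one.

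We do not know whether the condition on multipliers can be removed by a different switching rule. The upper bounds also use convexity, and their extension to the quasiconvex objectives and weakly convex constraints of [3] remains open.
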